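# On Deformations of the Complementarity Problem with Auxiliary Variables and the Stable Homotopy Type of the $R_0$-Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matrix $M$ is an $R_0$-matrix if the complementarity problem

$$w=Mz+q,\qquad w\geqslant 0,\quad z\geqslant 0,\quad w^Tz=0$$

has only the zero solution when $q=0$. Its degree, a signed count of the solutions for a generic $q$, is unchanged by deformations within this class. We prove converses to this fact.

In a fixed order the converse is false: for $n\geqslant 4$ the $R_0$-matrices of order $n$ and degree $\pm(n-1)$ form at least $2^n$ connected components. It becomes true once an identity block is adjoined, and the size of the block does not depend on $n$. An $R_0$-matrix $M$ has degree one if and only if $M\oplus I_7$ can be deformed to the identity through $R_0$-matrices. Two $R_0$-matrices of the same order and the same degree $d$ can be deformed into each other after adjoining a block whose order depends only on $d$ and is $\log_2|d|+O(\log\log|d|)$ for large $|d|$.

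When identity blocks of unrestricted order are allowed, we find all deformation invariants of families of problems as well. The resulting space of $R_0$-matrices is weakly homotopy equivalent to $\Omega^\infty S^\infty$, so its homotopy groups are the stable homotopy groups of spheres.

## 1. INTRODUCTION

1.1. Given a real $n\times n$ matrix $M$ and $q\in R^n$, the linear complementarity problem asks for $w,z\in R^n$ with

$$w=Mz+q,\qquad w\geqslant 0,\quad z\geqslant 0,\quad w^Tz=0. \tag{1}$$

$M$ is a *Q-matrix* if (1) is solvable for every $q$. It is an *$R_0$-matrix* if $w=z=0$ is the only solution for $q=0$. We write $\mathcal R(n)$ for the set of $R_0$-matrices of order $n$.

1.2. Murty [11] proved that, when no principal minor of $M$ vanishes, the parity of the number of solutions is the same for all nondegenerate $q$. He also found a Q-matrix for which this parity is even. The parity was later recognized as the residue modulo 2 of a mapping degree; see Howe and Stone [8] and [1, Chapter 6].

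The degree is constant along paths in $\mathcal R(n)$. Deforming $M$ to a simple matrix has therefore become a standard way to prove existence and multiplicity theorems [4, 12, 15]. Morris [10] and Stewart [16] constructed matrices of high degree. On the other hand there are *superfluous* matrices, for which the number of solutions always exceeds what the degree demands [1, 15]. Stable matrices of order two are classified, under a different equivalence, in [9].

1.3. These results leave open how much information the degree misses. For arbitrary maps of a sphere to itself, Hopf's theorem [7] says that it misses nothing. But a deformation of (1) has only $n^2$ parameters with which to control $2^n$ complementary cones. Three questions arise.

(a) Does the degree determine $M$ up to deformation?

(b) Can the solutions that the degree does not account for be deformed away?

(c) Do families of problems obey further laws like the parity theorem?

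1.4. Taken literally, (a) has a negative answer (Section 3). However, replacing $M$ by $M\oplus I_r$ only appends $r$ independent equations $w_i=z_i+q_i$, and it changes no count of solutions. We call the new pairs *auxiliary variables*.

Our main result, Theorem 4.2, shows that a number of auxiliary variables depending only on the degree is enough for a positive answer to (a). For degree one, seven suffice in every order. Section 5 answers (b) with the same number of variables. Section 6 answers (c) when the number of auxiliary variables is unrestricted.

1.5. Several ideas are borrowed. The border used in 4.13 is a variant of the classical augmented problem [1]. Lemma 4.11 is the discrete mountain climbing theorem, with its usual parity proof [3, 17]. The translation of piecewise linear equations into complementarity problems, used in Section 6, goes back to Eaves and Lemke [2]. The model for Theorem 6.2 is Segal's theorem on spaces of rational functions [13]. To our recollection the negative answer to (a) in a fixed order was noticed by Morris [10], and we claim no priority for that fact.

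## 2. NOTATION AND PRELIMINARIES

2.1. The unit vectors are $e_i$, their sum is $e$, and $I_r$ is the identity matrix of order $r$. The principal submatrix of $M$ on an index set $S$ is $M_S$, with $\det M_\emptyset=1$. A matrix is *nondegenerate* if all its principal minors are nonzero. Such a matrix is an $R_0$-matrix.

2.2. Write $x=x^+-x^-$ for the decomposition of $x\in R^n$ into positive and negative parts, and put

$$f_M(x)=x^+-Mx^-.$$

The solutions of (1) are the pairs $(w,z)=(x^+,x^-)$ with $f_M(x)=q$. Hence $M\in\mathcal R(n)$ if and only if $f_M$ vanishes only at the origin. In that case there is a constant $c$ with

$$|x|\leqslant c\,|f_M(x)|\qquad\text{for all }x. \tag{2}$$

The set $\mathcal R(n)$ is open. We write $M\sim M'$ if $M$ and $M'$ are joined by a path in it.

2.3. A solution *belongs to* $S$ if $w_i=0$ for $i\in S$ and $z_i=0$ for $i\notin S$. Such a solution exists exactly when $q$ lies in the *complementary cone* $C_S$, generated by the vectors $-Me_i$ $(i\in S)$ and $e_i$ $(i\notin S)$.

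If $\det M_S\neq0$, this solution is unique and depends linearly on $q$. If moreover $q$ is interior to $C_S$, it belongs to no other index set.

The determinant of the generators of $C_S$ is $(-1)^{|S|}\det M_S$. Suppose that $M$ is nondegenerate and $i\notin S$. Then $C_S$ and $C_{S\cup\{i\}}$ lie on opposite sides of their common facet if the two principal minors have the same sign, and on the same side otherwise.

2.4. Call $q$ *regular* if every solution has $w+z>0$. This holds for every $q$ outside finitely many hyperplanes. For regular $q$ each solution belongs to a single set $S$, and $\det M_S\ne0$. The sign of this minor is the *sign of the solution*.

For $M\in\mathcal R(n)$, the sum of these signs is the same for all regular $q$. It is the mapping degree of $f_M$, denoted $\deg M$. We use the following standard facts [1, Chapter 6].

(i) The degree is locally constant on $\mathcal R(n)$, and $\deg(M\oplus I_r)=\deg M$.

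(ii) A matrix of nonzero degree is a Q-matrix.

(iii) A principal pivot on a nonsingular block $M_S$ multiplies the degree by the sign of $\det M_S$.

The empty matrix is regarded as a member of $\mathcal R(0)$, of degree one.

## 3. COMPONENTS IN A FIXED ORDER

3.1. We first show that auxiliary variables are needed. The matrices used here generalize the example in [11, 8.17].

3.2. THEOREM. *For $n\geqslant4$, the set $\mathcal R(n)$ has at least $2^n$ components of degree $\pm(n-1)$. Each of the two signs occurs for more than one component.*

*Proof.*

3.3. Let $\Omega$ be the set of matrices with

$$m_{ii}<0,\qquad m_{ij}>0,\qquad m_{ij}m_{ji}>m_{ii}m_{jj}\qquad(i\neq j). \tag{3}$$

Let $M\in\Omega$, $z\geqslant0$, $q\geqslant0$ and $w=Mz+q$. At most one index $j$ can have $z_j>0$ and $w_j=0$. Indeed, two such indices $j,l$ would give $|m_{jj}|z_j\geqslant m_{jl}z_l$ and $|m_{ll}|z_l\geqslant m_{lj}z_j$, contrary to (3).

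For $q=0$, a vector $z$ with a single positive entry makes the corresponding entry of $w$ negative. So $\Omega\subset\mathcal R(n)$. For $q=e$, the solutions belong to the empty set and the $n$ singletons. So $\deg M=1-n$.

3.4. Let $\mathcal G$ be the space of $n$-dimensional subspaces of $R^{2n}$ that contain no nonzero vector $(w,z)\geqslant0$ with $w^Tz=0$. We identify a matrix with its graph $w=Mz$, so that $\mathcal R(n)$ and $\Omega$ are open subsets of $\mathcal G$. We claim that $\Omega$ is also closed in $\mathcal G$.

Take a sequence in $\Omega$ converging to $L\in\mathcal G$. For each of its members and for $i\ne j$, consider

$$z=e_i+\rho_{ji}e_j,\qquad w=Mz,\qquad\text{where }\rho_{ji}=m_{ji}/|m_{jj}|. \tag{4}$$

Here $w_j=0$, and all other entries of $w$ are positive. Any limit point of these vectors, after normalization to length one, is a nonnegative vector of $L$ that is complementary at every index other than $i$. As $L\in\mathcal G$, it has $z_i>0$. Therefore the vectors (4) themselves are bounded along the sequence.

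It follows that $\rho_{ji}$ is bounded, and so is $m_{li}\leqslant w_l$ for $l\neq i,j$. Thus all off-diagonal entries are bounded. Since $\rho_{ij}\rho_{ji}>1$, the ratios are also bounded away from zero, and so the diagonal entries are bounded too.

Hence $L$ is the graph of an $R_0$-matrix satisfying the weak forms of (3). If $m_{ii}=0$, then $z=e_i$ solves the homogeneous problem. So the diagonal is negative, and the off-diagonal entries are then positive. Equality in the last condition of (3) would make (4) a homogeneous solution. This proves the claim.

3.5. Exchanging $w_i$ with $z_i$ for all $i\in S$ is a homeomorphism of $\mathcal G$. It carries $\Omega$ to an open and closed set $\Omega_S$. We show that these $2^n$ sets are disjoint.

Let $L\in\Omega_S$ and fix $i$. For each nonzero nonnegative vector of $L$ that is complementary at all indices other than $i$, record the set $\{j\neq i:z_j>0\}$. When $S=\emptyset$ these vectors are, by 3.3, the positive multiples of the vectors (4). In general, therefore, the recorded sets are the symmetric differences

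$$\{j\}\,\triangle\,(S\setminus\{i\}),\qquad j\neq i.$$

An index $l\ne i$ lies in $n-2\geqslant 2$ of them if $l\in S$, and in exactly one otherwise. So $L$ determines $S$.

Finally, $2ee^T-3I$ lies in $\Omega$, and its principal minors of order $s$ equal $(-3)^{s-1}(2s-3)\neq0$. Its principal pivot transform on $S$ lies in $\Omega_S\cap\mathcal R(n)$. By 2.4 (iii) the degree of this transform is $\pm(n-1)$. It is $n-1$ when $|S|=1$ and $1-n$ when $|S|=3$. ∎

## 4. CLASSIFICATION BY THE DEGREE WITH FEW AUXILIARY VARIABLES

4.1. Hopf's theorem is proved by cancelling solutions of opposite signs in pairs. Here there may be exponentially many solutions, and a few new rows of the matrix cannot describe an arbitrary set of them. One row can, however, describe the solutions in a half-space. We arrange the cancellations so that three half-spaces and three single solutions are all that must be described at any time.

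4.2. THEOREM. *Let $M\in\mathcal R(n)$ and $D\in\mathcal R(m)$, where $m\geqslant0$. Then $\deg M=\deg D$ if and only if*

$$M\oplus I_m\oplus I_7\ \sim\ I_n\oplus D\oplus I_7 .$$

*Proof.* The "if" part follows from 2.4 (i). Assume that the degrees are equal.

4.3. *The base matrix.* After a small perturbation, $M$ and $D$ are nondegenerate. Put

$$E=M\oplus D\oplus(-1),\qquad N=n+m+1.$$

Let $Z(q)$ be the finite set of vectors $z$ that solve (1) with the matrix $E$. Let $\sigma(S)$ be the sign of $\det E_S$. The last summand of $E$ has two effects:

$$Z(q)=\emptyset\ \text{ if }q_N<0,\qquad\qquad \sigma(S\triangle\{N\})=-\sigma(S). \tag{5}$$

4.4. *Borders.* A *border* is a pair $(q,\ell)$, where $q\in R^N$ and $\ell(z)=a^Tz+b$ is an affine function with no zero on $Z(q)$. Its *content* is $\{z\in Z(q):\ell(z)<0\}$.

A *list* consists of six borders $(q^\alpha,\ell_\alpha)$, which occupy six *places*. To a list and a number $K$ we attach the matrix of order $N+6$ that sends $(z,u)$ to $(w,v)$, where

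$$w=Ez+\sum_{\alpha=1}^6u_\alpha q^\alpha,\qquad v_\alpha=a_\alpha^Tz+b_\alpha u_\alpha+K\sum_{\beta\neq\alpha}u_\beta. \tag{6}$$

This is an $R_0$-matrix for all large $K$, uniformly on compact sets of lists. To see this, take a nonzero homogeneous solution. Then $u\neq0$, because $E$ is an $R_0$-matrix. Scale so that the largest entry of $u$ is $u_\gamma=1$.

By (2), $z$ is bounded independently of $K$. For large $K$ we therefore have $v_\alpha>0$, and hence $u_\alpha=0$, for all $\alpha\neq\gamma$. But then $z\in Z(q^\gamma)$ and $0=v_\gamma=\ell_\gamma(z)$, which is impossible.

Each list thus determines a component of $\mathcal R(N+6)$. Two lists are *equivalent* if they determine the same component. Moving a border continuously through borders gives an equivalent list.

4.5. *Cuts.* A subset $H$ of $Z(q)$ is a *cut* if it is the content of some border $(q,\ell)$. The complement $H^c$ of a cut is a cut. The functions $\ell$ that give a border with content $H$ form a convex set, so we may write $[H]$ for any of these borders.

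The pairs $(q,1)$ and $(q,-1)$ are borders for every $q$. By using the first, all borders with empty content can be deformed into one another. We denote them by $0$. By using the second and moving $q$ until $q_N<0$, we see that

$$[Z(q)]\ \text{ can be deformed to }\ 0. \tag{7}$$

4.6. *The splitting rule. Let $H_1,H_2,H$ be cuts of the same set $Z(q)$, with $H$ the disjoint union of $H_1$ and $H_2$. In any two places of a list, the pair $[H_1],[H_2]$ may be replaced by $[H],0$, and conversely.*

Suppose that the places are the first two. Consider (6) with its rows $v_1,v_2$ replaced by

$$\begin{aligned}
v_1&=a_1^Tz+b_1(u_1+u_2)+k_1u_2+K(u_3+\cdots+u_6),\\
v_2&=a_2^Tz+b_2(u_1+u_2)+k_2u_1+K(u_3+\cdots+u_6),
\end{aligned}$$

where $k_1,k_2\geqslant0$. The choice $k_\alpha=K-b_\alpha$ gives (6) back.

The argument of 4.4 applies uniformly in $k_1,k_2$. It shows that in a nonzero homogeneous solution the largest entry of $u$ cannot be among $u_3,\dots,u_6$, and then that these four entries vanish. Scale so that $u_1+u_2=1$. We obtain

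$$z\in Z(q),\qquad v_1=\ell_1(z)+k_1u_2,\qquad v_2=\ell_2(z)+k_2u_1 .$$

There is no such solution in either of the following situations.

(i) The two borders have disjoint contents. In this case one of the two functions, say $\ell_2$, is positive at $z$. So $u_2=0$, $u_1=1$ and $v_1=\ell_1(z)\neq0$.

(ii) $k_1=k_2=0$, and $\ell_1,\ell_2$ are any affine functions such that $\min(\ell_1,\ell_2)$ has no zero on $Z(q)$. Here a solution would need $\min(v_1,v_2)=0$.

By (i) we may lower $k_1$ and $k_2$ to zero. Next move $\ell_1$ linearly to a function with content $H$, and after that move $\ell_2$ linearly to the constant $1$. Throughout, $\min(\ell_1,\ell_2)$ is negative on $H$ and positive on $H^c$, so (ii) applies. Finally raise $k_1,k_2$ again, using (i). This proves the rule.

Taking $H_1=\emptyset$ shows that a border can be moved to any empty place.

4.7. *Single solutions.* For fixed $q$, the expression

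$$\lambda_S=\sum_{i\in S}w_i+\sum_{i\notin S}z_i,\qquad w=Ez+q,$$

is an affine function of $z$. It is nonnegative on $Z(q)$ and vanishes there only at a solution belonging to $S$.

Let $q$ range over a segment in the interior of $C_S$. For each $T\neq S$, the pairs consisting of such a $q$ and a solution belonging to $T$ form a compact set. By 2.3, $\lambda_S$ is positive on this set. Hence, for one small $\varepsilon>0$, the pair $(q,\lambda_S-\varepsilon)$ is a border along the whole segment, and its content is the single solution belonging to $S$.

So for $q$ interior to $C_S$ that solution forms a cut by itself. All borders with such a content can be deformed into one another. We denote them by $\langle S\rangle$.

4.8. *Crossing a facet. Let $S'=S\cup\{i\}$, where $i\notin S$. If $\sigma(S)=\sigma(S')$, then $\langle S\rangle$ may be replaced by $\langle S'\rangle$. If $\sigma(S)=-\sigma(S')$, then the pair $\langle S\rangle,\langle S'\rangle$ may be replaced by $0,0$. Both replacements can be reversed.*

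Take $q^0$ in the relative interior of the common facet of $C_S$ and $C_{S'}$, and put

$$\lambda=\sum_{j\in S}w_j+\sum_{j\notin S'}z_j .$$

A solution has $\lambda=0$ exactly when it belongs to $S$ or $S'$. At $q^0$ there is one such solution, and it belongs to no third index set.

Choose $\varepsilon>0$ below the values of $\lambda$ at the other solutions for $q^0$. The cones are closed, and the solution in each depends continuously on $q$. So for $q$ in a small ball about $q^0$, every solution belonging to a third set has $\lambda>\varepsilon$. On this ball $(q,\lambda-\varepsilon)$ is a border, whose content consists of the solutions belonging to $S$ or $S'$.

Now move $q$ across the facet and use 2.3. If the signs agree, the border changes from $\langle S\rangle$ to $\langle S'\rangle$. If they differ, the content is empty on one side and consists of two solutions on the other. These two can be put in separate places by 4.6 and 4.7.

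4.9. *Transport. If $\sigma(S)=\sigma(T)$, then in any three places $\langle S\rangle,0,0$ may be replaced by $\langle T\rangle,0,0$.*

Join $S$ to $T$ by changing one index at a time, and divide this sequence of sets into maximal runs of constant sign. The number of runs is odd. Within a run the border moves freely, by 4.8.

To pass from one run to the next but one, use the two empty places to create a pair at the far end of the intervening run. Move the member that lies in the intervening run back to its near end, and cancel it there against the original border. The surviving member lies in the desired run. Repeat until $T$ is reached, and return the border to its original place by 4.6.

4.10. *Exchange.* From now on fix a regular vector $q>0$. For $H\subset Z(q)$, let $\mu(H)$ be the sum of the signs of its elements. Two cuts are *adjacent* if they differ by one element.

*Let $A$ be adjacent to $A'$ and $B$ to $B'$, and suppose that $\mu(A)+\mu(B)=\mu(A')+\mu(B')$. If three other places are empty, then $[A],[B]$ may be replaced by $[A'],[B']$.*

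Suppose that one cut loses an element and the other gains one. The two elements have the same sign. Split off the first by 4.6, transport it to the second by 4.9, and merge it with the other cut by 4.6.

Suppose that both cuts lose an element, and let these belong to $S$ and $T$. Then $\sigma(S)=-\sigma(T)$. Split off $\langle S\rangle$ and transport it to $\langle T\triangle\{N\}\rangle$, which is possible by (5). Then split off $\langle T\rangle$, and cancel the two by 4.8.

The case in which both cuts gain an element is the reverse of this one.

4.11. LEMMA (mountain climbing). *Let $h(i),\dots,h(j)$, with $i<j$, be integers whose consecutive differences are $\pm1$. Suppose that $h(i)=h(j)$ and that no intermediate term has this value. Then there is a sequence of pairs $(s,t)$ in $\{i,\dots,j\}^2$, leading from $(i,j)$ to a pair $(p,p)$, such that $h(s)=h(t)$ throughout and each step changes both $s$ and $t$ by $\pm1$.*

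*Proof.* Changing the sign of $h$ if necessary, assume that the intermediate terms exceed $h(i)$. Let $h$ be largest at $p$. Form a graph on the pairs with $i\leqslant s\leqslant p\leqslant t\leqslant j$ and $h(s)=h(t)$, taking the permitted steps as edges.

The valence of $(s,t)$ is $\alpha\alpha'+\beta\beta'$. Here $\alpha,\beta$ count the higher and lower neighbors of $s$ in $[i,p]$, and $\alpha',\beta'$ count those of $t$ in $[p,j]$.

If both points are interior to their intervals, then $\alpha+\beta=\alpha'+\beta'=2$ and the valence is even. If exactly one of them is $p$, the other is an interior maximum and the valence is 2. The only remaining vertices are $(i,j)$ and $(p,p)$, each of valence 1. Being the only odd vertices, they lie in the same component. ∎

4.12. *If $H$ and $H'$ are cuts of $Z(q)$ with $\mu(H)=\mu(H')$, then the lists $[H],0,0,0,0,0$ and $[H'],0,0,0,0,0$ are equivalent.*

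The conditions $\ell(z)=0$, for $z\in Z(q)$, define distinct hyperplanes in the space of affine functions. A generic segment crosses them one at a time. So there is a chain $H=H_0,H_1,\dots,H_\nu=H'$ of adjacent cuts.

Put $h(s)=\mu(H_s)$. It is enough to pass from $H_j$ to $H_i$ when $i<j$ are successive indices at which $h$ takes the value $h(0)$. Apply Lemma 4.11. Along its sequence of pairs, $\mu(H_t)+\mu(H_s^c)$ is constant.

Reserve the last three places for 4.10. In the first three places, make the following replacements:

$$\begin{aligned}
[H_j],\,0,\,0\ &\longrightarrow\ [H_j],\,[H_i^c],\,[H_i] &&\text{by (7) and 4.6},\\
&\longrightarrow\ [H_p],\,[H_p^c],\,[H_i] &&\text{by 4.10 and 4.11},\\
&\longrightarrow\ 0,\,0,\,[H_i] &&\text{by 4.6 and (7)},\\
&\longrightarrow\ [H_i],\,0,\,0 &&\text{by 4.6}.
\end{aligned}$$

4.13. *End of the proof of Theorem 4.2.* Write $E=M\oplus P$, where $P=D\oplus(-1)$. Split $z=(z',z'')$ and $q=(q',q'')$ accordingly, and let $P_t=(1-t)P+tI$. As $q''>0$, there is an $\varepsilon>0$ such that

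$$P_tz''+q''>0\quad\text{whenever}\quad z''\geqslant0,\quad e^Tz''\leqslant\varepsilon,\quad 0\leqslant t\leqslant1. \tag{8}$$

Then $(q,\varepsilon-e^Tz'')$ is a border with content $H=\{z\in Z(q):z''\neq0\}$. The elements of $H^c$ correspond, with their signs, to the solutions for the matrix $M$ and the vector $q'$. Hence $\mu(H^c)=\deg M$.

We show that the list $[H],0,0,0,0,0$ determines the component of $M\oplus I_{m+7}$. Represent the empty borders by the pair $(0,1)$. Then $v_\alpha\geqslant u_\alpha$ forces $u_\alpha=0$ for $\alpha\geqslant2$ and every $K\geqslant0$, so $K$ can be lowered to zero. What remains is the direct sum of $I_5$ and the matrix of the system

$$w'=Mz'+uq',\qquad w''=Pz''+uq'',\qquad v=\varepsilon u-e^Tz''.$$

Replace $P$ by $P_t$. In a homogeneous solution we have $e^Tz''\leqslant\varepsilon u$. If $u>0$, then (8) gives $w''>0$. So $z''=0$ and $v>0$, which is impossible. Therefore $u=0$, $z''=0$ and finally $z'=0$. The path thus stays among $R_0$-matrices.

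At $t=1$ the inequality $w''\geqslant z''$ alone forces $z''=0$, and then $u=0$. This remains true while we shrink $q'$, $q''$ and the term $e^Tz''$ to zero and move $\varepsilon$ to 1. We arrive at $M\oplus I_{m+7}$.

Interchanging the roles of $M$ and $D$ gives a cut $H'$ with $\mu(H'^c)=\deg D$. Its list determines the component of $I_n\oplus D\oplus I_7$. Since $\mu(H)=\mu(H')$, the theorem follows from 4.12. ∎

4.14. COROLLARY. *A matrix $M\in\mathcal R(n)$ has degree one if and only if $M\oplus I_7\sim I_{n+7}$.*

*Proof.* Take $m=0$. ∎

4.15. COROLLARY. *A matrix $M\in\mathcal R(n)$ has nonzero degree if and only if the component of $M\oplus I_8$ in $\mathcal R(n+8)$ consists entirely of Q-matrices.*

*Proof.* If the degree is nonzero, use 2.4. If it is zero, take $D=(-1)$ and note that $I_n\oplus(-1)\oplus I_7$ is not a Q-matrix. ∎

## 5. ON THE LEAST NUMBER OF SOLUTIONS IN A COMPONENT

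5.1. To apply Theorem 4.2 in every degree we need small matrices $D$. That degrees of the following size occur is known [10, 16]. We give a construction because we need each individual degree, together with an exact count of solutions.

5.2. LEMMA. *Let $k\geqslant1$ and $|d|\leqslant\binom{2k+1}{k}$. There is a nondegenerate matrix $D$ of order $2k+2$ and degree $d$ that has exactly $|d|$ solutions for some regular $q$.*

*Proof.* Let $D=ea^T-I$, where $a>0$ and no sum $a(S)=\sum_{i\in S}a_i$ equals 1. Then

$$\det D_S=(-1)^{|S|}(1-a(S))\neq0.$$

Take $q=-e_1$ and put $t=a^Tz$. The equations become $w_i+z_i=t+q_i$, so feasibility requires $t\geqslant1$.

A solution belonging to a set $S$ with $1\notin S$ would have $t=a(S)t$, which is impossible. For $S=T\cup\{1\}$ with $1\notin T$, we find

$$t=\frac{a_1}{a_1+a(T)-1}.$$

This gives a solution exactly when $1-a_1<a(T)<1$. In that case $t>1$, so $q$ is regular. The sign of the solution is $(-1)^{|T|}$.

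Choose $j\in\{k,k+1\}$ with $(-1)^jd\geqslant0$, and let $a_1=1/(2j)$. Take $a_2,\dots,a_{2k+2}$ very close to $1/j$, with distinct sums over their $j$-element subsets. Multiply them by a common factor close to 1, so that exactly $|d|$ of these $\binom{2k+1}{k}$ sums are below 1 and the rest are above 1. Then no $a(S)$ equals 1, and the solutions correspond to just those $|d|$ sets. ∎

5.3. THEOREM. *Let $M,M'\in\mathcal R(n)$ have the same degree $d$. Let $k\geqslant1$ satisfy $\binom{2k+1}{k}\geqslant|d|$, and put $r=2k+9$. Then*

$$M\oplus I_r\sim M'\oplus I_r .$$

*The least number of solutions of (1), over all matrices in this component and all their regular right-hand sides, is exactly $|d|$.*

*Proof.* Take $D$ from Lemma 5.2. By Theorem 4.2, both matrices are joined to $I_n\oplus D\oplus I_7$. This matrix has exactly $|d|$ solutions for a suitable regular $q$. By 2.4, no matrix of the component has fewer. ∎

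Since $\binom{2k+1}{k}\geqslant4^k/(k+1)$, the least such $r$ is $\log_2|d|+O(\log\log|d|)$ as $|d|\to\infty$.

5.4. COROLLARY. *A function on the $R_0$-matrices of all orders that is locally constant, and is unchanged when $M$ is replaced by $M\oplus I_1$, is a function of the degree.*

5.5. *Note.* By Theorem 3.2, the auxiliary variables in Theorem 5.3 cannot all be omitted for any $d$ with $|d|\geqslant3$. We do not know the best constant in Corollary 4.14, and we have not excluded that it is zero. Nor do we know whether $r$ must grow with $|d|$.

## 6. THE INVARIANTS OF FAMILIES OF PROBLEMS

6.1. Let $\mathcal F(n)$ be the space of continuous, positively homogeneous maps $R^n\to R^n$ that vanish only at the origin. It carries the norm $\|\cdot\|$ of uniform convergence on the unit sphere.

Let $\mathcal R$ and $\mathcal F$ be the direct limits of the spaces $\mathcal R(n)$ and $\mathcal F(n)$ under $M\mapsto M\oplus I_1$ and $F\mapsto F\times\mathrm{id}$. The assignment $M\mapsto f_M$ defines a map $\mathcal R\to\mathcal F$.

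The space $\mathcal F(n)$ deformation retracts onto the space of self-maps of $S^{n-1}$. Its limit $\mathcal F$ is a standard model, up to weak equivalence, for $\Omega^\infty S^\infty=\varinjlim\Omega^nS^n$. The components of this space are indexed by the degree. For $k\geqslant 1$, the $k$th homotopy group of each component is the stable group $\pi_k^s=\varinjlim\pi_{n+k}(S^n)$. We refer to [5, Chapter 4] for these groups.

6.2. THEOREM. *The map $\mathcal R\to\mathcal F$ is a weak homotopy equivalence. In particular, the components of $\mathcal R$ are indexed by the degree, and $\pi_k(\mathcal R,M)\cong\pi_k^s$ for all $k\geqslant1$ and all $M$.*

*Proof.*

6.3. A compact subset of either limit lies in a finite stage. It therefore suffices to prove the following statement, and to apply it with $X$ a ball and $Y$ its boundary.

*Let $X$ be a compact metric space and $Y$ a closed subset, possibly empty. Let $F_p\in\mathcal F(n)$ for $p\in X$ and $M_p\in\mathcal R(n)$ for $p\in Y$ be continuous families, with $F_p=f_{M_p}$ on $Y$. Then for some $r$ there is a continuous family $N_p\in\mathcal R(n+r)$, $p\in X$, such that $N_p=M_p\oplus I_r$ on $Y$ and the family $f_{N_p}$ is homotopic to $F_p\times\mathrm{id}$ relative to $Y$.*

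6.4. Let $A$ be an $r\times n$ matrix and $B$ a strictly lower triangular $r\times r$ matrix. The equation

$$y=(Ax+By)^+ \tag{9}$$

determines $y=y(x)$ one coordinate at a time.

Consider all functions $c^Ty(x)$, for all choices of $r,A,B,c$. Finitely many of them can be written with the same $A$ and $B$, by stacking the systems (9). They form a vector space that contains the linear forms and is closed under taking positive parts.

These functions take any two prescribed values at any two distinct points of the unit sphere. For antipodal points use $(a^Tx)^+$ and $(a^Tx)^-$, and otherwise use linear forms. By the lattice form of the Stone–Weierstrass theorem, they are dense among the continuous functions on the sphere.

6.5. By Tietze's theorem, extend $M_p$ to a continuous family of arbitrary matrices on $X$. Put $G_p=F_p-f_{M_p}$, which vanishes for $p\in Y$. Choose $\delta>0$ with $|F_p(x)|\geqslant\delta|x|$ for all $p$ and $x$.

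On a neighborhood of $Y$ we have $\|G_p\|<\delta/2$. Each remaining point has a neighborhood, with closure disjoint from $Y$, on which a single map $Cy(x)$ is within $\delta/2$ of $G_p$.

A finite subcover and a partition of unity now give fixed matrices $A,B$ and a continuous family of $n\times r$ matrices $C_p$, vanishing near $Y$, with

$$\|G_p-C_py\|<\delta/2 . \tag{10}$$

Choose a continuous function $t:X\to[0,1]$ that is 0 on $Y$ and is 1 wherever $C_p\neq0$. Omitting the subscript $p$, define

$$N=\begin{bmatrix}M&-C\\-tA(M-I)&\ I-tB+tAC\end{bmatrix}.$$

On $Y$ this is $M\oplus I_r$.

6.6. For $(x,\xi)\in R^n\times R^r$ put

$$\varphi=f_M(x)+C\xi^-,\qquad \eta=\xi+t(Ax+B\xi^-).$$

Direct substitution gives $f_N(x,\xi)=(\varphi,\ \eta-tA\varphi)$. Join the following four maps by straight segments:

$$(\varphi,\ \eta-tA\varphi),\qquad(\varphi,\eta),\qquad(F(x),\eta),\qquad(F(x),\xi).$$

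For $p\in Y$ all four coincide. It remains to check that no map on these segments has a nontrivial zero.

At a zero on the first or second segment we have $\eta=0$, so

$$\xi^-=\big(t(Ax+B\xi^-)\big)^+.$$

If $t=1$, then $\xi^-=y(x)$. If $t\neq1$, then $C=0$. In both cases $\varphi=f_M(x)+Cy(x)$, and (10) gives $|\varphi-F(x)|\leqslant\delta|x|/2$. Hence no convex combination of $\varphi$ and $F(x)$ vanishes unless $x=0$.

At a zero on the third segment we have $F(x)=0$, so again $x=0$.

In every case the second component now reads $\xi+sB\xi^-=0$ for some $s\in[0,1]$. As $B$ is strictly lower triangular, $\xi=0$. This proves both that $N_p\in\mathcal R(n+r)$ and that the required homotopy exists. ∎

6.7. COROLLARY. *Let $k\geqslant1$. A continuous family $M_p\in\mathcal R(n)$, $p\in S^k$, has a class in $\pi_k^s$ with the following properties.*

(i) *If the class is nonzero, then for every $r$, every continuous extension of $M_p\oplus I_r$ to the ball contains a matrix whose homogeneous problem has a nonzero solution.*

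(ii) *If the class is zero, then for some $r$ there is an extension containing no such matrix.*

(iii) *Two families can be deformed into each other through $R_0$-matrices, after identity blocks are adjoined, if and only if they have the same degree and the same class.*

*Proof.* The components of a loop space are homotopy equivalent to one another, and in each of them free and based homotopy classes of spheres agree. Apply Theorem 6.2. ∎

6.8. *Note.* The groups $\pi_k^s$ for $k=1,\dots,7$ are cyclic of orders $2,2,24,1,1,2,240$. All the groups with $k\geqslant1$ are finite, by a theorem of Serre [14]. So, up to auxiliary variables, loops of problems obey exactly one further parity law, and families over $S^3$ obey a law modulo 24. No additive integer invariant exists for spheres of positive dimension.

6.9. *Example.* These invariants already occur in small orders. For an orthogonal $n\times n$ matrix $U$, put

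$$N(U)=\begin{bmatrix}U&-Ue\\-e^TU&\ \tfrac12+e^TUe\end{bmatrix}.$$

Add the first $n$ components of $f_{N(U)}$ to the last one. This shear gives the map

$$(x,\xi)\mapsto\Big(Vx^+-U(x^--\xi^-e),\ \ \xi^+-\tfrac12\xi^-+e^Tx^+\Big) \tag{11}$$

with $V=I$.

The map (11) has no nontrivial zero for any $V$ of operator norm at most 1. If $\xi\geqslant0$, the last component gives $\xi=0$ and $x^+=0$, and then $x^-=0$. If $\xi<0$, scale so that $\xi=-1$. Then $e^Tx^+=\frac12$, and so $|x^--e|\leqslant\frac12$. This gives $x^->0$ and hence $x^+=0$, a contradiction.

Thus $N(U)\in\mathcal R(n+1)$. Moving $V$ linearly from $I$ to $U$ turns (11) into $(U\oplus I_1)\circ g$, where $g$ does not depend on $U$. The map $g$ has degree one, since $N(I)$ is positive definite. So the family $f_{N(U)}$ is homotopic to the family of linear maps $U\oplus I_1$, and its class is the image of the family $U$ under the $J$-homomorphism.

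Let $U$ run through the multiplications by unit complex numbers, unit quaternions or unit octonions. The resulting classes are those of the three Hopf maps, which generate $\pi_1^s$, $\pi_3^s$ and $\pi_7^s$ [6]. They are realized here by matrices of orders 3, 5 and 9.

In particular, the loop of $3\times3$ matrices $N(U)$, $U\in SO(2)$, cannot be contracted through $R_0$-matrices, however many auxiliary variables are added. The same loop traversed twice can be contracted once enough are added.
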